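# How Much Can Auxiliary Information Improve Sparse Gaussian Covariance Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ge, Li, Linton, Liu and Su (2026) propose estimating a large covariance matrix with the help of an auxiliary dataset. This paper determines the largest gain that any such dataset can deliver. We observe $T>\log N$ independent Gaussian vectors of dimension $N$, whose covariance matrix has bounded spectrum, and an arbitrary dataset carrying $dN\log N$ nats, about as much as a network with $d$ links per asset. Suppose each row has at most $s\le N^{1/2-\epsilon}$ nonzero off-diagonal entries. With the best possible dataset, the minimax operator-norm risk has order $\min\{1,s\sqrt{\log N/((1+d)T)}\}$, as long as the information is at most a fixed fraction, less than one, of the description length of the support. Just above that length, we obtain a risk polynomially smaller than $\sqrt{s\log N/T}$. Under similar growth conditions, we find the exact rates for the generalized bandable class of Ge et al., and for their generalized sparse class with threshold at least $\sqrt{\log N/T}$. The lower bounds allow the dataset to depend on the sample. The rates are attained by a signed network that does not.

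**Keywords:** Auxiliary information; sparse covariance matrix; minimax lower bound; spectral sparsification

**JEL Classification:** C13, C55, C58

## 1 Introduction

A covariance matrix $\Sigma$ of $N$ asset returns must often be estimated from a sample $\mathcal X$ of only $T$ periods. Ge et al. (2026) suggest supplementing the sample with an auxiliary dataset $\mathcal I$, such as industry labels, analyst coverage or news co-mentions. Their definition of $\mathcal I$ is general, but they analyze two specific uses of it: locating the large correlations, and ranking each asset's neighbors. How much more could be gained from a better estimator, or from a better dataset?

We answer this question by optimizing over both. Say that a dataset has *size* $d$ if it carries at most $dN\log N$ nats about $\Sigma$ beyond the sample. An industry classification has size at most one, and lists of $k$ neighbors per asset have size at most $k$. We work with independent Gaussian observations, a bounded spectrum and $T>\log N$. For this summary, assume that the effective number of correlated assets per row is at most $N^{1/2-\epsilon}$. There are three findings.

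First, with $s$ nonzero correlations per row, the best dataset of size $d$ has the same effect on the rate as multiplying $T$ by $1+d$. This law holds until the dataset is almost large enough to list the support of $\Sigma$, where there is a sharp transition.

Second, we find the optimal rates on the two classes of Ge et al. for $1+d\le N^{1-\epsilon}$, taking the threshold of their sparse class to be at least the noise level. On these classes, no dataset of bounded size improves the worst-case rate. In particular, no industry classification does, even one designed with full knowledge of $\Sigma$.

Third, the strongest correlations are an inefficient thing for a network to record. On the generalized bandable class with decay $\alpha$ and unit radius, Ge et al. obtain the rate $(\log N/T)^{\alpha/(2\alpha+2)}$ with $k\asymp(T/\log N)^{1/(2\alpha+2)}$ neighbors. No estimator does better with these neighbor sets, even if they are exact, and thresholding does equally well without them. The best dataset of the same size gives the rate
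$$(\log N/T)^{(2\alpha+1)/(4\alpha+4)}.$$
It is a sparse approximation to the bias of thresholding.

**Related literature.** Thresholding was analyzed by Bickel and Levina (2008). Cai and Zhou (2012) found the minimax rate without auxiliary data, which corresponds to $d=0$ here. Levina and Vershynin (2012) and Bien (2019) study estimators that use a given mask or graph. Estimation with quantized side information about a parameter is the subject of Wetterwald et al. (2026). Tan and Han (2026) study sparse covariance estimation in a distributed model, where the restriction concerns access to the sample itself.

A second strand concerns graph compression without a sample. Batson et al. (2012) show that $O(N/\delta^2)$ weighted edges approximate any graph to relative spectral accuracy $\delta$. Carlson et al. (2019) show that order $N\log N/\delta^2$ bits are necessary when $\delta\gg N^{-1/4}$. Our upper bounds use the rounding theorem of Kyng et al. (2020), which extends Marcus et al. (2015).

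Neither existing lower bound gives ours. The argument of Cai and Zhou tests about $N/2$ bits, all of which a dataset of size $o(1)$ can reveal. The hard graphs of Carlson et al. have degree of order $d$. With entries small enough to be hidden from the sample, they give only $\sqrt{d\log N/T}$, which is too small by a factor $s/d$. We keep the two-block form of the Cai–Zhou prior and the Frobenius-norm counting idea of Carlson et al. The new step is to spread each hidden link over about $s/d$ weak correlations, and to show that the sample cannot recover these links even though the matrices need not be diagonally dominant.

Section 2 defines the classes and the size of a dataset. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $[n]=\{1,\dots,n\}$. The noise level is $\tau=\sqrt{\log N/T}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters $\epsilon,\delta\in(0,1)$, $q$ and $M$. All results assume that $N$ exceeds a constant depending on these parameters.

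## 2 Covariance Classes and Auxiliary Information

**Assumption 1.** *(a) The sample $\mathcal X=(X_1,\dots,X_T)$ consists of independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma=[\sigma_{ij}]$ is positive definite and $\|\Sigma\|\le M$, for a fixed $M\ge2$. (b) $T>\log N$.*

Let $[r_{ij}]$ be the correlation matrix and $\widehat\Sigma=[\widehat\sigma_{ij}]=T^{-1}\sum_tX_tX_t^\top$.

**Remark:** In a factor model, $X_t$ plays the role of the idiosyncratic return. Our lower bounds carry over to any larger model containing this one. The upper bounds are proved only under Assumption 1.

### 2.1 Covariance Classes

We consider three classes, each restricted to $\|\Sigma\|\le M$ and each assigned two parameters $(q,c_0)$. The last two are those in equations (6) and (9) of Ge et al.

- **Exactly sparse class $\mathcal U_0(s)$.** Each row has at most $s\ge1$ nonzero off-diagonal entries. Here $s$ is an integer, $q=0$ and $c_0=s$.
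- **Generalized sparse class $\mathcal U_1$.** With $L_{ij}=1\{|r_{ij}|>\lambda\}$, each row satisfies $\sum_jL_{ij}\le c_0$ and $\sum_j(1-L_{ij})|r_{ij}|^q\le c_0$. We take $0<q<1$, $c_0\ge1$ and $\tau\le\lambda<1$.
- **Generalized bandable class $\mathcal U_2$.** Let $S_k^i$ index the $k$ largest $|r_{ij}|$ in row $i$, with ties broken by index. Then $\sum_{j\notin S_k^i}|r_{ij}|\le b_0k^{-\alpha}$ for all $i,k$. We take $\alpha>0$ and $b_0\ge1$, and set $q=1/(1+\alpha)$ and $c_0=b_0^q$.

In each class, for all $i$ and $t>0$,
$$\#\{j:|r_{ij}|>t\}\le3c_0t^{-q},\qquad \sum_j\min(|r_{ij}|,t)\le\frac{3c_0t^{1-q}}{1-q}.\tag{1}$$
The first bound is immediate for $\mathcal U_0$ and $\mathcal U_1$. For $\mathcal U_2$, if the count is $n\ge2$, take $k=\lfloor n/2\rfloor\ge n/3$ to get $kt\le b_0k^{-\alpha}$. The second bound follows by integrating the first.

Let $\mathcal S(s,a)$ be the set of correlation matrices with $\|\Sigma-I\|\le1/2$ and at most $s$ nonzero off-diagonal entries per row, each at most $a$ in absolute value. Directly from the definitions, each class $\mathcal U$ satisfies
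$$\mathcal S(s,a)\subset\mathcal U\quad\text{whenever }a\le\tau\text{ and }sa^q\le c_0.\tag{2}$$
We call $s_*=c_0\tau^{-q}$ the *effective sparsity*.

### 2.2 The Size of an Auxiliary Dataset

**Definition 1.** *An auxiliary dataset $\mathcal I$ is drawn from a Markov kernel $K(\cdot\mid\Sigma,\mathcal X)$. It has size at most $d$ on $\mathcal U$ if some kernel $Q(\cdot\mid\mathcal X)$, not depending on $\Sigma$, satisfies*
$$\sup_{\Sigma\in\mathcal U}E_\Sigma\,\mathrm{KL}\big(K(\cdot\mid\Sigma,\mathcal X)\,\|\,Q(\cdot\mid\mathcal X)\big)\le dN\log N.$$

The definition allows continuous data, dependent links and dependence on the realized returns. Some examples follow.

1. A function of $\mathcal X$ and independent noise has size zero.
2. A dataset with at most $N^{dN}$ possible values has size at most $d$, by taking $Q$ uniform. This gives size $\log J/\log N$ for a classification into $J$ industries, and size $k$ for ordered lists of $k$ neighbors. It gives size $O(k)$ for a network of degree $k$ with polynomially bounded integer weights.
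3. A random graph with expected average degree at most $k$ has size at most $(k+1)/2$. To see this, let $Q$ draw links independently with probability $1/N$, and bound the divergence by $E\log(1/Q(\mathcal I))$. This covers the network $\widehat L$ of Ge et al. for every observation probability function $g_T$.

Our object of study is
$$\mathcal R(d;\mathcal U)=\inf_{\mathcal I\text{ of size at most }d}\ \inf_{\widetilde\Sigma}\ \sup_{\Sigma\in\mathcal U}E\big\|\widetilde\Sigma(\mathcal X,\mathcal I)-\Sigma\big\|.$$

## 3 A Network-Corrected Estimator

The following consequence of Kyng et al. (2020) converts a matrix into a sparse network.

**Lemma 1.** *Let $B=[b_{ij}]$ be symmetric, $w>0$ and $k\ge1$. Suppose $\sum_j\min(|b_{ij}|/w,1)\le k$ for all $i$. There is a symmetric integer matrix $G$, with at most $11k$ nonzero entries per row, such that*
$$\max_{i,j}|wG_{ij}-b_{ij}|<w,\qquad\|wG-B\|\le17w\sqrt k.$$

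Bernstein's inequality gives $P(|\widehat\sigma_{ij}-\sigma_{ij}|>yM\tau)\le2N^{-cy}$ for $y\ge1$. We can therefore fix an absolute constant $C_1\ge1$ such that $\nu=C_1M\tau$ satisfies
$$E\big[|\widehat\sigma_{ij}-\sigma_{ij}|\,1\{|\widehat\sigma_{ij}-\sigma_{ij}|>\nu\}\big]\le M\tau N^{-3}.\tag{3}$$
Let $\eta(x)=\operatorname{sign}(x)(|x|-2\nu)_+$, applied entrywise. Fix an integer $k\ge1$.

**Case $k\le s_*$.** Let $\Pi_{ij}=1\{|\sigma_{ij}|>\nu\}$, and put
$$Y=\Pi\circ\eta(\widehat\Sigma),\qquad B=\Sigma-EY,\qquad w=\frac{6s_*\nu}{(1-q)k}.$$
Then $|b_{ij}|\le2\min(|\sigma_{ij}|,\nu)\le w$, and (1) gives $\sum_j|b_{ij}|\le kw$. Lemma 1 provides a network $G$ with entries in $\{-1,0,1\}$. The estimator is
$$\widetilde\Sigma_k=\eta(\widehat\Sigma)+wG.$$

**Case $k>s_*$ and $q>0$.** Take $B=\Sigma$ and $w=M\{3c_0/((1-q)k)\}^{1/q}$. Lemma 1 applies by (1), and the estimator is $\widetilde\Sigma_k=wG$.

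In both cases the auxiliary dataset is $G$. It depends on $\Sigma$ but not on the sample, and $w$ does not depend on $\Sigma$.

## 4 Main Results

### 4.1 A Lower Bound for Every Auxiliary Dataset

**Theorem 1.** *Suppose Assumption 1 holds. Let $a>0$, and let $1\le k\le s$ be integers with $s^2\le kN^{1-\epsilon}$. If $\mathcal I$ has size at most $\epsilon k/400$ on $\mathcal S(s,a)$, then every estimator satisfies*
$$\sup_{\Sigma\in\mathcal S(s,a)}P\left(\|\widetilde\Sigma-\Sigma\|\ge c\min\Big\{1,\frac{s\min(a,\tau)}{\sqrt k}\Big\}\right)\ge\frac12.$$
*If $k=s$, the same holds for the smaller loss $N^{-1/2}\|\widetilde\Sigma-\Sigma\|_F$.*

### 4.2 Optimal Rates

For $x\ge1$, define
$$\psi(x)=\begin{cases}c_0\tau^{1-q}x^{-1/2},&x\le s_*\text{ or }q=0,\\ c_0^{1/q}x^{1/2-1/q},&x>s_*\text{ and }q>0.\end{cases}$$

**Theorem 2.** *Suppose Assumption 1 holds, and let $\mathcal U$ be one of the three classes. Let $1\le k\le N$ be an integer with $\psi(k)\le1$, and with $k\le s$ if $\mathcal U=\mathcal U_0(s)$. Then $G$ has size at most $Ck$, and*
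$$\sup_{\Sigma\in\mathcal U}E\|\widetilde\Sigma_k-\Sigma\|\le C\psi(k).$$
*For $k=1$, the bound also holds for $\eta(\widehat\Sigma)$, which uses no network.*

**Theorem 3.** *Suppose Assumption 1 holds and $s\le N^{1-\epsilon}$. Put $d_*=s\log(N/s)/(2\log N)$.*

*(a) If $0\le d\le(1-\delta)d_*$ and $s^2\le(1+d)N^{1-\epsilon}$, then*
$$\mathcal R(d;\mathcal U_0(s))\asymp\min\left\{1,\ s\sqrt{\frac{\log N}{(1+d)T}}\right\}.$$

*(b) If $d\ge(1+\delta)d_*$, then $\mathcal R(d;\mathcal U_0(s))\le CN^{-\delta\epsilon/4}\sqrt{s\log N/T}$.*

**Remark:** To leading order, $d_*N\log N$ is the logarithm of the number of possible supports. Suppose $s\log N\le T$. At $d=(1-\delta)d_*$ the optimal risk has order $\sqrt{s\log N/T}$, and at $d=(1+\delta)d_*$ it is smaller by a power of $N$. In the range of part (a), uniform consistency is achievable if and only if $(1+d)T/(s^2\log N)\to\infty$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $\mathcal U$ be $\mathcal U_1$ or $\mathcal U_2$. If $s_*^2\le(1+d)N^{1-\epsilon}$ and $1+d\le N^{1-\epsilon}$, then*
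$$\mathcal R(d;\mathcal U)\asymp\min\{1,\psi(1+d)\}.$$
*The lower bound holds with probability at least $1/2$, as in Theorem 1. If $d\ge s_*$, it also holds for the loss $N^{-1/2}\|\cdot\|_F$.*

For $\mathcal U_2$ with $b_0=1$, the rate reads
$$\mathcal R(d;\mathcal U_2)\asymp\frac1{\sqrt{1+d}}\min\left\{\Big(\frac{\log N}T\Big)^{\frac\alpha{2\alpha+2}},\ (1+d)^{-\alpha}\right\}.\tag{4}$$
Here the condition on $s_*$ is automatic when $T\le N$ and $\epsilon\le\alpha/(1+\alpha)$.

**Remark:** When $s_*^2\le N^{1-\epsilon}$, Theorem 4 gives the same rate for every bounded $d$ as for $d=0$. This is a worst-case statement. Industry labels can still improve constants, or improve the rate on a smaller class such as block-diagonal matrices.

**Remark:** Equation (15) of Ge et al. states the rate $c_0\tau$, plus a network error, for $\lambda\asymp\tau^{1/(1-q)}$. This does not conflict with Theorem 4, because lowering $\lambda$ below $\tau$ changes the class. On that class $\sum_j\min(|r_{ij}|,\tau)\le Cc_0\tau$. When all sampling errors are at most $\nu$, we have $|\eta(\widehat\sigma_{ij})-\sigma_{ij}|\le3\min(|\sigma_{ij}|,\nu)$. Ordinary thresholding therefore already attains $O_P(c_0\tau)$ there.

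### 4.3 Comparison with the Latent Networks

We next consider error-free versions of the two networks of Ge et al.

**Proposition 1.** *Suppose Assumption 1 holds and $s_*^2\le N^{1-\epsilon}$.*

*(a) Given the exact matrix $L$, the minimax risk over $\mathcal U_1$ is at least $c\,\mathcal R(0;\mathcal U_1)$.*

*(b) Let $b_0=1$ and $1\le k\le N^{(1-\epsilon)/2}$. Given the exact sets $S_k^1,\dots,S_k^N$, the minimax risk over $\mathcal U_2$ is at least $c\sqrt k\,\mathcal R(k;\mathcal U_2)$.*

Thus exact neighbor sets lose a factor of order at least $\sqrt k$ against the best dataset of size $k$. Taking $k\asymp s_*$ in (4) gives the comparison in the introduction.

**Remark:** The entropy-loss bound in Corollary 1(ii) of Ge et al. cannot hold as stated. Take $N=T$, $b_0=1$ and exact neighbor sets with $k\asymp s_*$. Let one factor load on half of the assets, and let the other half form an independent block with covariance in $\mathcal U_2$. The corollary gives $O_P(\log N/\sqrt T)$.

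On the matrices of Theorem 1, however, entropy loss is at least a constant times the normalized Frobenius loss of the second block. By Theorem 4, this is at least $c(\log N/T)^{(2\alpha+1)/(4\alpha+4)}$ with probability at least $1/2$, which is polynomially larger. The discrepancy comes from a step in their Appendix B.3 that bounds a Frobenius norm by an operator norm without the factor $\sqrt N$.

## 5 Conclusion

Under the stated Gaussian and growth assumptions, a dataset of size $d$ well below the effective sparsity can reduce the minimax error by a factor of order $\sqrt{1+d}$, and by no more. This limit applies to every source of auxiliary data and every way of using it.

The attaining network is signed and is constructed from $\Sigma$. It shows that the limit is sharp, but we do not claim that any observed economic network attains it. We have not determined the exact rates when $s_*^2/(1+d)$ exceeds $N^{1-\epsilon}$ for every fixed $\epsilon$.

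## References

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *The Annals of Statistics*, 36(6):2577–2604, 2008.

J. Bien. Graph-guided banding of the covariance matrix. *Journal of the American Statistical Association*, 114, 2019. arXiv:1606.00451.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics*, 40(5):2389–2420, 2012.

C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan. Optimal lower bounds for sketching graph cuts. In *SODA*, 2019. arXiv:1712.10261.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, 2001.

S. Ge, S. Li, O. Linton, W. Liu, and W. Su. Should we augment large covariance matrix estimation with auxiliary network information? Working paper, February 16, 2026.

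R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375, 2020. arXiv:1901.06731.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153:405–419, 2012.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

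M. Wetterwald, O. Shayevitz, and M. Wigger. Estimation with quantized parameter side-information. arXiv:2610.11960, 2026.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22(1):1–10, 1976.

# Appendices

## A Preliminary Results

### A.1 Results Quoted from the Literature

**(F1)** (Kyng et al., 2020, Theorem 1.4.) Let $\xi_e$ be finitely many independent, finitely supported random variables, and let $u_e$ be vectors. There are values $\omega_e$ in the supports of the $\xi_e$ such that
$$\Big\|\sum_e(\omega_e-E\xi_e)u_eu_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)\|u_e\|^2u_eu_e^\top\Big\|^{1/2}.$$

**(F2)** (The Maurey–Pisier inequality; Pisier, 1986.) Let $X,X'$ be independent copies of a centered Gaussian vector. If $f$ is a matrix-valued $C^1$ map whose derivative has polynomial growth, then $E\|f(X)-Ef(X)\|\le\frac\pi2E\|Df(X)[X']\|$.

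**(F3)** (Tropp, 2015, Theorem 4.1.1.) If $Z$ is an $N\times N$ matrix with centered, jointly Gaussian entries, then $E\|Z\|\le\sqrt{2v\log(2N)}$, where $v=\max(\|EZZ^\top\|,\|EZ^\top Z\|)$.

**(F4)** (Davidson and Szarek, 2001.) A $T\times n$ standard Gaussian matrix has expected norm at most $\sqrt T+\sqrt n$. By Gaussian concentration, the expected maximum of $N$ such norms is at most $\sqrt T+\sqrt n+\sqrt{2\log N}$, under any dependence.

We also use the data-processing form of Fano's inequality. For probability measures $\mathbb P,\mathbb Q$ and any event $F$,
$$\mathbb P(F)\log\frac1{\mathbb Q(F)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{5}$$

### A.2 Proof of Lemma 1

Rescale so that $w=1$. For $i<j$ with $b_{ij}\ne0$, let $u_{ij}=e_i+\operatorname{sign}(b_{ij})e_j$, and let $f_{ij}$ be the fractional part of $|b_{ij}|$. The absolute row sums of $\sum f_{ij}u_{ij}u_{ij}^\top$ are at most $2k$. Applying (F1) to Bernoulli$(f_{ij})$ variables gives $\omega_{ij}\in\{0,1\}$, equal to zero when $f_{ij}=0$, such that
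$$\Delta=\sum_{i<j}(\omega_{ij}-f_{ij})u_{ij}u_{ij}^\top\quad\text{satisfies}\quad\|\Delta\|\le8\sqrt k.$$

Set $G_{ij}=G_{ji}=\operatorname{sign}(b_{ij})(\lfloor|b_{ij}|\rfloor+\omega_{ij})$, with $G_{ij}=0$ when $b_{ij}=0$. Let $G_{ii}$ be an integer nearest to $b_{ii}$. The entrywise bound holds by construction. Since $G-B$ and $\Delta$ agree off the diagonal, $\|G-B\|\le2\|\Delta\|+1/2\le17\sqrt k$.

Finally, $|\Delta_{ii}|\le8\sqrt k$ shows that at most $k+8\sqrt k$ off-diagonal entries of row $i$ are rounded away from zero. At most $k$ entries have $|b_{ij}|\ge1$. Including the diagonal, the row has at most $11k$ nonzero entries. ∎

### A.3 Two Concentration Lemmas

**Lemma 2.** *Let $x=\sum_{t=1}^s\zeta_te_{J_t}$, where the $\zeta_t$ are fixed signs and the $J_t$ are independent and uniform on disjoint sets of size $h$. Put $z=x-Ex$. Let $\Gamma$ be positive semidefinite, with $\|\Gamma\|\le1/16$ and diagonal entries at most $\beta$. If $\kappa>0$ and $h\ge e^{12\kappa}$, then*
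$$Ee^{\kappa z^\top\Gamma z}\le e^{6\kappa s\beta}.$$

*Proof.* Write $z=\sum_tz_t$, where $z_t=\zeta_t(e_{J_t}-Ee_{J_t})$. We first show that, for $\mu=4\kappa$ and any fixed $y$,
$$Ee^{\mu z^\top y}\le e^{\mu\|y\|^2}.\tag{6}$$
Split $y=y'+y''$, where $y'$ keeps the coordinates with $|y_j|>1$. Since $\|z\|_\infty\le1$, we have $z^\top y'\le\|y'\|^2$. The variables $z_t^\top y''$ are independent, centered and bounded by 2, and their variances sum to at most $\|y''\|^2/h$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ gives
$$Ee^{\mu z^\top y''}\le\exp\{\mu^2e^{2\mu}\|y''\|^2/(2h)\}\le e^{\mu\|y''\|^2}.$$
This proves (6).

We now decouple, as in Vershynin (2018, Section 6.1). Let $z'$ be an independent copy of $z$, let $S$ be a uniform random subset of $[s]$, and put $z_S=\sum_{t\in S}z_t$. Then
$$\sum_{t\ne u}z_t^\top\Gamma z_u=4E_S\,z_S^\top\Gamma z_{S^c}.$$
For fixed $S$, the variable $z_S^\top\Gamma z_{S^c}$ has the same law as $E[z^\top\Gamma z'\mid z_S,z'_{S^c}]$. Also $z_t^\top\Gamma z_t\le\beta\|z_t\|_1^2\le4\beta$.

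Let $\Psi=Ee^{\kappa z^\top\Gamma z}$, which is finite. Two applications of Jensen's inequality, followed by (6), give
$$\Psi\le e^{4\kappa s\beta}Ee^{4\kappa z^\top\Gamma z'}\le e^{4\kappa s\beta}Ee^{4\kappa\|\Gamma z'\|^2}\le e^{4\kappa s\beta}\Psi^{1/4}.$$
The last step uses $\Gamma^2\preceq\Gamma/16$ and Jensen's inequality. Rearranging proves the lemma. ∎

**Lemma 3.** *Suppose Assumption 1 holds. Let $\Pi$ be a fixed symmetric 0–1 matrix with at most $D\le3T$ ones per row, and let $\eta$ be 1-Lipschitz. Then $Y=\Pi\circ\eta(\widehat\Sigma)$ satisfies $E\|Y-EY\|\le C\sqrt D\,\tau$.*

*Proof.* By uniform approximation, we may assume that $\eta$ is $C^1$. Let $\Phi=\Pi\circ\eta'(\widehat\Sigma)$. The derivative of $Y$ in the direction of an independent sample $\mathcal X'$ is $Z+Z^\top$, where
$$Z=\frac1T\sum_t\Phi\circ(X_tX_t'^\top).$$
Given $\mathcal X$, the matrix $Z$ is centered Gaussian. With $\Phi_j=\operatorname{diag}(\Phi_{1j},\dots,\Phi_{Nj})$,
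$$E[ZZ^\top\mid\mathcal X]=\frac1T\sum_j\sigma_{jj}\Phi_j\widehat\Sigma\Phi_j,\qquad E[Z^\top Z\mid\mathcal X]=\frac1T\sum_j\widehat\sigma_{jj}\Phi_j\Sigma\Phi_j.$$
Let $\widehat M$ be the maximum, over $j$, of the norm of the principal submatrix of $\widehat\Sigma$ on $\{j\}\cup\{i:\Pi_{ij}=1\}$. Since $\sum_j\Phi_j^2\preceq DI$, both displayed matrices have norm at most $M\widehat MD/T$. By (F4), $E\widehat M^{1/2}\le C$. The claim follows from (F2) and (F3). ∎

## B Proofs

### B.1 Proof of Theorem 1

We hide $k$ labels in each of about $N/2$ rows. An accurate estimator would recover half of the labels, and we show that this is unlikely.

**Step 1: Parameters.** Let $\gamma=\epsilon/100$ and $\theta=\gamma\log N$. For large $N$, $\theta\ge6$.

Replace $k$ by $\min\{s,\max(k,\lceil1/\gamma\rceil)\}$. Then put $\ell=\lfloor s/k\rfloor$ and replace $s$ by $k\ell$. These changes preserve the hypotheses, including $k=s$ when it holds, and affect the conclusion only through $c$. Now either $k\ge1/\gamma$ or $k=s$, so $\log s\le k\theta$. Define
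$$m=\lceil N^{\epsilon/4}\rceil,\quad h=\Big\lfloor\frac N{2sm}\Big\rfloor,\quad n=smh,\quad b=\min\Big\{a,\sqrt\gamma\,\tau,\frac1{32\ell\sqrt k}\Big\}.$$
The hypothesis $s^2\le kN^{1-\epsilon}$ says that $N/s\ge\ell N^\epsilon$. Hence, for large $N$,
$$h\ge\ell N^{\epsilon/2}=\ell e^{50\theta},\quad m\ge e^{25\theta},\quad \frac N4\le n\le\frac N2,\quad Tb^2\le\theta,\quad s^2b^2\le\frac k{1024}.\tag{7}$$

**Step 2: The prior.** We construct an $n\times n$ matrix $A$ whose columns are indexed by
$$(l,g,t,v)\in[k]\times[m]\times[\ell]\times[h].$$
Under a law $\pi_0$, draw labels $U_{il}\in[m]$, signs $\zeta_{il}\in\{\pm1\}$ and positions $V_{ilt}\in[h]$, all independent and uniform. Row $i$ of $A$ equals $b\zeta_{il}$ in column $(l,U_{il},t,V_{ilt})$ for each $l,t$, and is zero elsewhere. It has $s$ nonzero entries. Set
$$\Sigma_A=\begin{pmatrix}I_n&A\\A^\top&I_n\end{pmatrix}\oplus I_{N-2n}.$$
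Let $\mathcal G$ be the event that every column of $A$ has exactly $s$ nonzero entries and $\|A\|\le1/4$. On $\mathcal G$, we have $\Sigma_A\in\mathcal S(s,a)$. Our prior is $\pi_0(\cdot\mid\mathcal G)$. We claim that
$$\pi_0(\mathcal G)\ge e^{-\theta nk}.\tag{8}$$

When $Jx$ balls are thrown uniformly into $J$ boxes, Stirling's bounds show that every box receives exactly $x$ with probability at least $(e\sqrt x)^{-J}$. First require that, for each $l$, every label is used by $sh$ rows. Then require that, for each $(l,g,t)$, every position is used by $s$ of these rows. Every column then has $s$ nonzero entries, and these requirements hold with probability at least
$$(e\sqrt{sh})^{-km}(e\sqrt s)^{-n}\ge\exp\{-n(2+\tfrac12\log s)\}.$$
Here we used $km\le n/h$ and $\log(e\sqrt{sh})\le h$.

Fix such labels and positions. Let $y_{il}\in\{0,1\}^n$ indicate the $\ell$ columns chosen by $(i,l)$, and put $u_{il}=(\sqrt\ell\,e_i,y_{il})\in\mathbb R^{2n}$. Then $\|u_{il}\|^2=2\ell$. The row sums of $\sum y_{il}y_{il}^\top$ equal $s\ell$, so
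$$\sum_{i,l}u_{il}u_{il}^\top\preceq2\Big(sI_n\oplus\sum_{i,l}y_{il}y_{il}^\top\Big)\preceq2s\ell I.$$
By (F1), some choice of signs gives $\|\sum\zeta_{il}u_{il}u_{il}^\top\|\le8\ell\sqrt s$. The upper right block of this sum is $\sqrt\ell A/b$. For these signs, therefore, $\|A\|\le8b\ell\sqrt k\le1/4$. They occur with probability $2^{-nk}$. Thus
$$\log(1/\pi_0(\mathcal G))\le nk(3+\theta/2)\le\theta nk,$$
which proves (8).

**Step 3: A second-moment bound.** Let $P_0$ be the law of $\mathcal X$ when $\Sigma=I$, with expectation $E_0$. For $A\in\mathcal G$, let $\Lambda_A$ be the likelihood ratio of $\Sigma_A$ to $P_0$. Write $W=(U,\zeta)$, and average over the positions under $\pi_0$:
$$\overline\Lambda_W=E_V[1_{\mathcal G}\Lambda_A].$$
We claim that, for every $W$,
$$E_0\overline\Lambda_W^2\le e^{\theta nk}.\tag{9}$$

Let $A,A'$ share $W$ and have independent positions. Write their rows as $bx_i$ and $bx_i'$, and put $\Gamma=A'^\top A'$. If both matrices lie in $\mathcal G$, Gaussian integration gives
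$$E_0[\Lambda_A\Lambda_{A'}]=\det\{I-(\Sigma_A-I)(\Sigma_{A'}-I)\}^{-T/2}=\det(I-AA'^\top)^{-T}.$$
For any square matrix $R$ and $j\ge2$, we have $|\operatorname{tr}R^j|\le\|R\|_F^2\|R\|^{j-2}$. Hence $-\log\det(I-R)\le\operatorname{tr}R+\|R\|_F^2$ when $\|R\|\le1/16$. The shared signs make $x_i^\top x_i'\ge0$, and $Tb^2\le\theta$. It follows that
$$E_0[\Lambda_A\Lambda_{A'}]\le\prod_{i=1}^n\exp\{\theta x_i^\top x_i'+\theta x_i^\top\Gamma x_i\}.\tag{10}$$

Fix $A'\in\mathcal G$ and drop the restriction $A\in\mathcal G$ on the right side. The $x_i$ are then independent. Each overlap $x_i^\top x_i'$ is Binomial$(s,1/h)$, so (7) gives
$$Ee^{2\theta x_i^\top x_i'}\le\exp(se^{2\theta}/h)\le e^k\le e^{\theta k}.$$

Next, $\|\Gamma\|\le1/16$, and every diagonal entry of $\Gamma$ equals $sb^2$. Put $z_i=x_i-Ex_i$. Since $\|Ex_i\|^2=s/h\le k$, we have $x_i^\top\Gamma x_i\le k/8+2z_i^\top\Gamma z_i$. Lemma 2 with $\kappa=4\theta$ yields
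$$Ee^{2\theta x_i^\top\Gamma x_i}\le\exp(\theta k/4+24\theta s^2b^2)\le e^{\theta k}.$$
By Cauchy–Schwarz, each factor in (10) has expectation at most $e^{\theta k}$. Averaging over $A'$ proves (9).

**Step 4: The labels cannot be recovered.** Let $\widehat U$ be any function of $(\mathcal X,\mathcal I)$. Let $F$ be the event that $\widehat U_{il}=U_{il}$ for at least $nk/2$ pairs $(i,l)$.

Let $\mathbb P$ be the joint law of $(W,V,\mathcal X,\mathcal I)$ under our prior. Let $\mathbb Q$ be the same law with the kernel $K$ replaced by $Q$ from Definition 1. By the size assumption,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\epsilon k}{400}N\log N=\frac{\theta Nk}4.$$

Let $\phi(W,\mathcal X)\in[0,1]$ be the conditional probability of $F$ when $\mathcal I\sim Q(\cdot\mid\mathcal X)$. Write $E_*$ for expectation when $W\sim\pi_0$ and $\mathcal X\sim P_0$ are independent. The labels are then uniform and independent of the guesses, so
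$$E_*\phi^2\le E_*\phi\le2^{nk}m^{-nk/2}\le e^{-12\theta nk}.$$
By (8), (9) and Cauchy–Schwarz,
$$\mathbb Q(F)=\frac{E_*[\overline\Lambda_W\phi]}{\pi_0(\mathcal G)}\le e^{(1+1/2-6)\theta nk}\le e^{-\theta Nk}.$$
Inequality (5) now gives $\mathbb P(F)\le1/2$.

**Step 5: From labels to loss.** Let $\widetilde A$ be the block of $\widetilde\Sigma$ corresponding to $A$. Let $H$ be the $n\times km$ matrix whose row $(l,g,t,v)$ has a single one, in column $(l,g)$, and zeros elsewhere. Then $\|H\|_F^2=n$ and
$$(AH)_{i,(l,g)}=b\ell\,\zeta_{il}\,1\{g=U_{il}\}.$$
Choose $\widehat U_{il}$ to maximize $|(\widetilde AH)_{i,(l,g)}|$ over $g$. Each wrong label contributes at least $\min_y\{(b\ell-y)^2+y^2\}=b^2\ell^2/2$ to $\|(\widetilde A-A)H\|_F^2$. Outside $F$, therefore,
$$n\|\widetilde\Sigma-\Sigma_A\|^2\ge\|(\widetilde A-A)H\|_F^2\ge nkb^2\ell^2/4.$$
Thus $\|\widetilde\Sigma-\Sigma_A\|\ge bs/(2\sqrt k)$ with probability at least $1/2$. Substituting $b$ proves the first assertion.

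If $k=s$, then $\ell=1$. In this case, let $\widehat U_{il}$ be the coordinate $g$ of a maximizer of $|\widetilde A_{i,(l,g,1,v)}|$ over $(g,v)$. Each wrong label contributes at least $b^2/2$ to $\|\widetilde A-A\|_F^2$. Outside $F$, we obtain $N^{-1}\|\widetilde\Sigma-\Sigma_A\|_F^2\ge sb^2/16$. ∎

### B.2 Proof of Theorem 2

Suppose $k\le s_*$. Then $\tau\le\sqrt{s_*}\,\tau\le\psi(k)\le1$, and in particular $s_*\le T$. Decompose
$$\widetilde\Sigma_k-\Sigma=\{\eta(\widehat\Sigma)-Y\}+\{Y-EY\}+\{wG-B\}.$$
The first term is supported where $\Pi_{ij}=0$. There $|\eta(\widehat\sigma_{ij})|\le(|\widehat\sigma_{ij}-\sigma_{ij}|-\nu)_+$, so by (3) its expected norm is at most $M\tau/N$.

By (1), $\Pi$ has at most $3s_*$ ones per row. Lemma 3 bounds the expected norm of the second term by $C\sqrt{s_*}\,\tau$. Lemma 1 bounds the third term by $17w\sqrt k\le C\psi(k)$. If $k=1$, then $\|B\|\le w\le C\psi(1)$, so $G$ may be omitted.

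Suppose $k>s_*$. Lemma 1 directly gives $\|wG-\Sigma\|\le17w\sqrt k\le C\psi(k)$. Also $|G_{ij}|\le M/w+1\le N^{1/q}+1$.

In both cases $G$ has at most $11k$ nonzero entries per row, each a polynomially bounded integer. It therefore takes at most $N^{CkN}$ values, and has size at most $Ck$. ∎

### B.3 Proofs of Theorems 3 and 4

**Upper bounds in Theorems 3(a) and 4.** Let $C_2\ge1$ be the size constant in Theorem 2. If $d\ge C_2$, take $k=\lfloor d/C_2\rfloor$. Otherwise take $k=1$ and omit the network. In either case $\psi(k)\asymp\psi(1+d)$. Apply Theorem 2 if $\psi(k)\le1$. If $\psi(k)>1$, use the zero estimator, whose loss is at most $M$.

**Lower bound in Theorem 4.** Let $k=\max\{1,\lceil800d/\epsilon\rceil\}$, so that $k\asymp1+d$. Put
$$s=\max\{k,\lfloor s_*\rfloor\},\qquad a=\min\{\tau,(c_0/s)^{1/q}\}.$$
Then $\mathcal S(s,a)\subset\mathcal U$ by (2), and $s^2/k\le CN^{1-\epsilon}\le N^{1-\epsilon/2}$. Moreover $sa/\sqrt k\ge\psi(k)/2$. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$. If $d\ge s_*$, then $s=k$, which gives the Frobenius assertion.

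**Lower bound in Theorem 3(a).** If $d\le\epsilon s/800$, the same $k$ is at most $s$. Theorem 1 then applies with $a=\tau$ and $\epsilon/2$. For larger $d$, it suffices to prove
$$\mathcal R((1-\delta)d_*;\mathcal U_0(s))\ge c\min\{1,\sqrt s\,\tau\}.\tag{11}$$

Put $\mathcal H=d_*N\log N=(Ns/2)\log(N/s)$ and $J=\lfloor(1-\delta/4)Ns/2\rfloor$. Let $\mathcal F$ be the set of graphs on $[N]$ with $J$ edges and maximum degree at most $s$. Build such a graph one edge at a time. At every stage at least $\delta N/4$ vertices have degree below $s$, so at least $\delta^2N^2/64$ edges are available. Hence
$$\log|\mathcal F|\ge J\log\frac{\delta^2N^2}{64J}\ge(1-\delta/4-o(1))\mathcal H.$$
All $o(1)$ terms are uniform over $s\le N^{1-\epsilon}$.

For each graph, apply (F1) to uniform signs and the vectors $e_i+e_j$ of its edges, and remove the diagonal. This gives a signed adjacency matrix $A$ with $\|A\|\le16\sqrt s$. Associate with the graph the matrix
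$$\Sigma=I+bA\in\mathcal U_0(s),\qquad b=\min\{\sqrt{\delta\epsilon/8}\,\tau,\ 1/(32\sqrt s)\}.$$
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence of its sample law from $P_0$ is at most $TJb^2\le\delta\mathcal H/8$.

Let $\mathbb P$ be the joint law of a uniform graph in $\mathcal F$ and its data. Under $\mathbb Q$, draw $\mathcal X\sim P_0$ and $\mathcal I\sim Q(\cdot\mid\mathcal X)$ independently of the graph. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le(1-7\delta/8)\mathcal H$.

Let $F=\{\|\widetilde\Sigma-\Sigma\|_F^2<\delta Jb^2/16\}$. Two graphs satisfying this inequality for the same $\widetilde\Sigma$ differ in fewer than $x=\delta J/8$ edges. The number of such graphs is therefore at most
$$(eN^2/x)^x\le\exp\{(\delta/8+o(1))\mathcal H\}.$$
Hence $\log(1/\mathbb Q(F))\ge(1-3\delta/8-o(1))\mathcal H$, and (5) gives $\mathbb P(F)\le1-\delta/4$ for large $N$. Outside $F$, we have $\|\widetilde\Sigma-\Sigma\|^2\ge\delta Jb^2/(16N)\ge csb^2$. This proves (11).

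**Theorem 3(b).** We use the binning idea of Wyner and Ziv (1976). Let $p=\lceil N^{\delta\epsilon/4}\rceil$ and $w=\nu/p$. Apply Lemma 1 with $B=\Sigma$ and $k=s+1$. The resulting $G$ vanishes outside the support of $\Sigma$, and $\|wG-\Sigma\|\le17w\sqrt{s+1}$.

Let $\mathcal I$ record the support of $\Sigma$ and the residues $G_{ij}\bmod4p$ on that support. For large $N$, its number of possible values is at most
$$(eN/s)^{Ns/2}(4p)^{3Ns/2}\le e^{(1+\delta)\mathcal H}.$$
Its size is therefore at most $(1+\delta)d_*$.

On the support, choose $\widetilde G_{ij}$ in the recorded residue class so that $w\widetilde G_{ij}$ is nearest to $\widehat\sigma_{ij}$. Elsewhere set $\widetilde G_{ij}=0$. The candidate values of $w\widetilde G_{ij}$ are $4\nu$ apart, so $\widetilde G_{ij}=G_{ij}$ whenever $|\widehat\sigma_{ij}-\sigma_{ij}|\le\nu$. Otherwise,
$$w|\widetilde G_{ij}-G_{ij}|\le2|\widehat\sigma_{ij}-wG_{ij}|\le4|\widehat\sigma_{ij}-\sigma_{ij}|.$$
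By (3),
$$E\|w\widetilde G-\Sigma\|\le17w\sqrt{s+1}+4M\tau/N\le CN^{-\delta\epsilon/4}\sqrt s\,\tau.\qquad∎$$

### B.4 Proof of Proposition 1

(a) On $\mathcal S(\lfloor s_*\rfloor,\tau)\subset\mathcal U_1$, the matrix $L$ is always the identity, so it has size zero. Theorem 1 with $k=1$ gives the lower bound $c\min\{1,\psi(1)\}$. The claim follows from Theorem 4.

(b) Let $s=\max\{k,\lceil s_*\rceil\}$ and $a=(2s)^{-1-\alpha}/4$, so that $a\le\tau$. Work with the first $N'=k\lfloor N/k\rfloor\ge N/2$ assets, and make the others independent standard normal variables. Partition the first $N'$ assets into blocks of size $k$. Let $\Omega$ be the correlation matrix with off-diagonal entries $3a$ within blocks and zero between blocks.

For $\Sigma\in\mathcal S(s,a)$ in dimension $N'$, put $\Sigma'=(\Sigma+\Omega)/2$. Each row of $\Sigma'$ has at most $2s$ nonzero entries, and the off-diagonal ones are at most $2a$ in absolute value. Hence $\|\Sigma'\|\le2$ and $\Sigma'\oplus I\in\mathcal U_2$. Entries within blocks are at least $a$, while entries between blocks are at most $a/2$ in absolute value. The neighbor sets therefore do not depend on $\Sigma$.

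A sample from $\Sigma$ becomes a sample from $\Sigma'$ after adding independent $\mathcal N(0,\Omega)$ vectors and dividing by $\sqrt2$. These vectors form an auxiliary dataset of size zero. Any estimator of $\Sigma'$ thus gives an estimator of $\Sigma=2\Sigma'-\Omega$ with twice the loss.

Apply Theorem 1 in dimension $N'$, with $\epsilon/2$ in place of $\epsilon$ and its parameter $k$ equal to one. The risk is at least
$$c\,sa\asymp\min\{\tau^{\alpha/(1+\alpha)},k^{-\alpha}\}.$$
By (4), this has the order of $\sqrt k\,\mathcal R(k;\mathcal U_2)$. ∎
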